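# Learning Butterfly Factorizations of Any Depth from Four Exact Examples: A Smoothed Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Products of butterfly factors and permutations express many of the fast linear transforms used in machine learning and signal processing. Dao, Gu, Eichhorn, Rudra and Ré asked how much must be known in advance to learn such a fast algorithm from the transform it computes. We show that, for smoothed fixed-point weights and exact data, no knowledge of the wiring is needed at any depth.

Let an $N\times N$ matrix be a product of $d$ layers of well-conditioned $2\times2$ gates, joined by arbitrary unknown permutations. Suppose the weights have $b$ fractional bits, where $b$ is at least $d^2$ times a polylogarithmic factor. Their leading bits may be adversarial, and their last $d\cdot\mathrm{polylog}$ bits are independent and random. From the exact outputs on four inputs with random low-order bits, our algorithm recovers the wiring and an exact factorization with high probability, in $N^2\,\mathrm{poly}(d,b)$ bit operations. One example does not suffice in general. The method reads the wiring from greatest common divisors. It does not cover outputs rounded to working precision, exactly tied weights, or unobserved workspace.

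## 1 Introduction

The fast Fourier and Hadamard transforms and fast convolution share one shape. The input is split into pairs, a $2\times2$ matrix is applied to each pair, and the results are paired up again. With $d$ such layers, a dense $N\times N$ matrix is applied in $O(Nd)$ operations. Dao et al. [1] proposed learning algorithms of this shape from input-output pairs, and asked how much prior knowledge that requires.

The difficulty they identified is the wiring, which is discrete and has superexponentially many choices in each layer. Their response was to supply most of it. They fixed the recursive butterfly pattern, allowed a small family of permutations, and fitted one or two butterflies by gradient descent. They also defined a hierarchy $(\mathrm{BP})^k$ of longer products. Later guarantees for worst-case inputs concern a single butterfly or a closely related short product, with known supports. We know of no earlier polynomial-time guarantee for arbitrary unknown wiring at unbounded depth.

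We give one in the framework of smoothed analysis. An adversary chooses the wiring and the leading bits of all weights and inputs, subject to a mild conditioning requirement. The trailing bits are random. Given sufficient precision, a deterministic algorithm that sees four exact input-output pairs recovers the hidden circuit with high probability (Theorem 1). At polylogarithmic depth, polylogarithmic precision suffices. The running time is then $N^2\,\mathrm{polylog}\,N$, close to the cost of writing down the matrix. In particular, for every wiring, almost all weight settings of sufficient precision are learnable (Corollary 2).

The method uses the discreteness of the weights to overcome the discreteness of the wiring. The two outputs of a gate have $2\times2$ minors divisible by the gate's determinant. Our main technical step shows that no other two wires share a comparably large divisor, however the earlier layers are connected. This identifies the last layer and determines each of its gates up to a change of basis with small integer entries. A lattice computation then finds that change of basis and the preceding layer together. Every step is exact, so errors do not grow with depth.

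Exactness is also the main restriction. Each output has about $db$ bits, and the method uses the least significant ones. With a constant number of examples, that order of precision is necessary (Proposition 3). The perturbation is a property of the hidden circuit, and the learner cannot apply it to a given matrix. Thus the theorem applies to an FFT circuit with randomized trailing bits, but not to the exact Fourier matrix.

## 2 Related Work

Egner and Püschel [2] generate fast algorithms from the symmetries of a matrix, and Le Magoarou and Gribonval [3] fit sparse products by nonconvex optimization. Following [1], Dao et al. [4] showed that a linear circuit of size $s\ge N$ and depth $D$ computes a corner of a product of $O(D\log s)$ butterfly factors of dimension $O(s)$. The layered model is therefore universal once workspace is added. Our learner must see that workspace among the inputs and outputs.

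Provable recovery has mostly relied on known supports. Zheng, Riccietti and Gribonval [5] identify the factors of one butterfly. Le et al. [6] and Persson et al. [7] give approximation guarantees, and Dao et al. [8] factor products of two Monarch matrices under nondegeneracy assumptions. For unknown supports at large depth, the closest result we know is by Neyshabur and Panigrahy [9]. They treat factors with random supports and signs, up to depth $\tilde O(N^{1/6})$. Our supports are adversarial and our depth is unrestricted, but our weights need many more bits.

There are reasons to expect the general problem to be hard. Minimizing a linear circuit is NP-hard [10]. Short products of random rotations [11, 12], and of random transvections over finite fields [13], are conjectured to be pseudorandom. Our theorem does not refute these conjectures, whose gates have different distributions. It shows that exact products of smoothed fixed-point gates of sufficient precision do not hide their circuits.

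Lattice reduction [14] solves several noiseless inference problems from very few samples, including subset sum [15] and regression with discrete coefficients [16]. Those problems are linear in the unknowns, whereas ours has degree $d$. Removing gates one at a time under the guidance of divisibility is familiar from exact synthesis of single-qubit circuits [17], where the dimension and gate set are fixed. Our lattice step is a homogeneous form of Howgrave-Graham's approximate common divisor method [18], which builds on Coppersmith [19]. The perturbation model is the partial bit randomization version [20] of smoothed analysis [21].

## 3 Recovering Deep Factorizations

We first define the model and illustrate the idea on one gate. We then describe the algorithm and state its guarantees. All proofs are in Appendix A.

### 3.1 Preliminaries

**Layers and wiring.** Let $N\ge4$ be even. A *layer* is an $N\times N$ matrix that is block diagonal with $2\times2$ blocks, called *gates*, after its rows and columns are permuted. The hidden transform is
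$$M=F_d\cdots F_1$$
for layers $F_1,\dots,F_d$. Its *wiring* is the placement of the gates, and its *weights* are their $2Nd$ entries. Every matrix in the class $(\mathrm{BP})^k$ of [1], with arbitrary permutations and no expansion, has this form with $d=k\log N$. Logarithms are to base two.

For the analysis, we renumber the rows after each layer so that every gate writes to the two *wires* it reads. These two wires form a *pair* of that layer. The renumbering permutes the outputs, which does not affect the algorithm. *Level* $\ell$ is the state after $\ell$ layers. By convention, layer $0$ has no pairs.

Consecutive gates on the same pair act as a single gate. A *run* is a maximal sequence of such gates. If it occupies layers $\ell-\rho+1,\dots,\ell$, it has *length* $\rho$, *top level* $\ell$ and *bottom level* $\ell-\rho$.

**Smoothed weights.** Let $R=\mathbb Z$ for real transforms and $R=\mathbb Z[\sqrt{-1}]$ for complex ones.

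**Definition 1.** A random number $w\in2^{-b}R$ is *$(b,r)$-smoothed* if the real part of $2^bw$ is uniform on an interval of at least $2^r$ consecutive integers. In the complex case, the same must hold independently for the imaginary part.

An arbitrary fixed-point number whose last $r$ bits are replaced by random bits is an example.

We write $\gcd(\cdots)$ for the absolute value of a greatest common divisor of all entries of the listed scalars, vectors or matrices. An object with gcd $1$ is *primitive*. For a nonzero vector $y$ over the fraction field of $R$, let $\hat y$ be its primitive multiple, which is unique up to a unit. The vectors $y\wedge y'$ and $y\wedge y'\wedge y''$ list the maximal minors of the indicated rows.

**Case study: one gate.** After clearing denominators, four examples assign a row in $R^4$ to each wire. For two such rows, define
$$g(y,y')=\gcd\bigl(y_1y'_2-y_2y'_1,\ \ y_3y'_4-y_4y'_3\bigr).$$
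A gate multiplies both minors by its determinant. For instance,
$$\begin{bmatrix}7&2\\3&5\end{bmatrix}\begin{bmatrix}1&2&0&1\\1&1&3&2\end{bmatrix}=\begin{bmatrix}9&16&6&11\\8&11&15&13\end{bmatrix}.$$
The output minors are $-29$ and $-87$, so $g$ reveals the determinant $29$. A well-conditioned gate scaled by $2^b$ leaves a divisor of size about $2^{2b}$.

### 3.2 Recovering the Circuit

**Finding the last layer.** We test all pairs of primitive output rows for $g\ge2^b$. With high probability, exactly the pairs of layer $d$ pass. The size of $g$ also gives the length of the run that ends there.

**Removing a gate.** The inputs and outputs of a run span the same plane. From the outputs we compute a basis $P\in R^{2\times4}$ of the integral points of this plane, in which the input rows have coordinates of size at most $H$ (Lemma 4). The bound $H$ is defined in (2) and is much smaller than $2^b$.

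**Finding the next layer.** Suppose a gate in the preceding layer sends its outputs into planes with bases $P$ and $P'$. Then $g(\alpha P,\beta P')$ is large for some small coefficient vectors $\alpha,\beta$. There are too many small vectors to enumerate. Instead, form the $2\times4$ matrix
$$W_0=\begin{bmatrix}p_1\wedge p_1'\wedge p_2'\\ p_2\wedge p_1'\wedge p_2'\end{bmatrix}$$
from the rows of $P$ and $P'$, and divide out its common factor to get a primitive matrix $W(P,P')$. The correct $\alpha$ makes $\gcd(\alpha W(P,P'))$ large. This condition does not involve $\beta$, and lattice reduction lists all its small solutions (Lemma 5).

**Algorithm.** The input is $X\in(2^{-b}R)^{N\times4}$ and $Y=MX$, together with $d$, $b$ and the size parameter $n$ of Theorem 1. Whenever two rows $y,y'$ are *accepted at level $\ell$*, let $\rho$ be the integer nearest to $\log g(y,y')/(2b)$. Compute their basis $P$ and file it under level $\ell-\rho$.

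1. Make the rows of $Y$ primitive. Accept at level $d$ every two rows with $g\ge2^b$.
2. For $\ell=d-1,\dots,1$, consider every two distinct bases $P,P'$ filed under level $\ell$.
   - Apply Lemma 5 to $W(P,P')$ and $W(P',P)$ to list candidates $\alpha$ and $\beta$.
   - If $g(\alpha P,\beta P')\ge2^b$, accept these rows at level $\ell$. Record $\alpha P$ as an input of $P$, and $\beta P'$ as an input of $P'$.
3. For each basis filed under level $0$, record as its inputs the two rows of $X$ in its span.
4. For each basis, output the $2\times2$ matrix that maps its recorded inputs to the two rows from which it was computed. At level $d$, use the original rows of $Y$. Fill the remaining layers of each run with identity gates.

**Comparison to related methods.** The algorithms in [5–7] use low-rank submatrices, which a sufficiently deep product need not have. When $d$ is much larger than $N$, a parameter count shows that real weights cannot generically be identified at all, even up to scaling of the wires. Divisibility persists at every depth, and our algorithm finds the planted circuit in that regime too.

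### 3.3 Learnability and the Butterfly Hierarchy

**Theorem 1.** There is an absolute constant $C$ with the following property. Let $n\ge\max(N,d,b)$ be an integer, and suppose
$$b\ge Cd^2\log^3n,\qquad r\ge Cd\log^3n. \tag{1}$$
Fix any wiring of depth $d$. Let all weights and all $4N$ entries of $X$ be independent, $(b,r)$-smoothed, and bounded by $n$ in absolute value. Let $\eta$ be the probability that some gate has a singular value below $1/n$.

Given $X$, the exact product $MX$, and $d,b,n$, the algorithm uses $N^2\,\mathrm{poly}(d,b)$ bit operations. With probability at least $1-\eta-1/n$, it outputs $d$ layers over the fraction field of $R$ whose product is exactly $M$. These form the hidden circuit, up to scaling and renumbering of intermediate wires and merging of each run.

For example, take any circuit with unitary gates, such as the normalized FFT. Round its weights to $b$ bits and randomize the last $r\le b/2$ bits, with $b$ and $r$ satisfying (1). Then $\eta=0$. A larger perturbation removes the need for any conditioning assumption.

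**Corollary 2.** Fix any wiring, and any weights and four inputs with entries in $2^{-b}R$ of absolute value at most $1$. Let $0<\sigma,\delta\le1$. Add an independent uniform element of $2^{-b}\mathbb Z\cap[-\sigma,\sigma]$ to every real part, and in the complex case to every imaginary part. If
$$b\ge C'd^2\log^3\frac{Ndb}{\sigma\delta}$$
for an absolute constant $C'$, then the algorithm, with a suitable $n$, recovers the perturbed circuit from its exact outputs with probability at least $1-\delta$.

Both results apply to the entrywise perturbation of any member of $(\mathrm{BP})^k$ that meets their bounds on the weights, for every $k$. The perturbation unties the weights. If the whole matrix $M$ is given, the learner can draw the four inputs itself.

The amount of data is optimal up to a constant factor.

**Proposition 3.** Let $d\ge2$, and fix a wiring in which every run has length one. Draw the weights independently and uniformly from $2^{-b}\mathbb Z\cap[-1,1]$, with $b$ as in Corollary 2 for $\sigma=1$ and $\delta=1/4$. Suppose a $T$-bit message, computed from $M$ and independent public randomness, allows $M$ to be recovered with probability at least $1/2$. Then $T\ge\frac74Ndb$.

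In particular, one exact example with input in $(2^{-b}\mathbb Z\cap[-1,1])^N$ is insufficient, and four examples need at least $\frac7{16}db$ bits per output coordinate.

## 4 Conclusion

For smoothed fixed-point weights and exact data, a layered fast algorithm can be learned in polynomial time at any depth, with no prior on its wiring. Four examples suffice. Three cases remain open here: outputs of low precision with many examples, circuits whose workspace is hidden, and weights that are exactly tied.

## References

[1] T. Dao, A. Gu, M. Eichhorn, A. Rudra, C. Ré. Learning fast algorithms for linear transforms using butterfly factorizations. ICML 2019.

[2] S. Egner, M. Püschel. Automatic generation of fast discrete signal transforms. IEEE Trans. Signal Processing, 2001.

[3] L. Le Magoarou, R. Gribonval. Flexible multilayer sparse approximations of matrices and applications. IEEE J. Selected Topics in Signal Processing, 2016.

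[4] T. Dao et al. Kaleidoscope: An efficient, learnable representation for all structured linear maps. ICLR 2020.

[5] L. Zheng, E. Riccietti, R. Gribonval. Efficient identification of butterfly sparse matrix factorizations. arXiv:2110.01230.

[6] Q.-T. Le, L. Zheng, E. Riccietti, R. Gribonval. Butterfly factorization with error guarantees. arXiv:2411.04506.

[7] D. Persson, P. G. Beckman, T. Chen, D. Halikias, C. Musco. A recursive butterfly factorization with optimality guarantees. arXiv:2607.29361.

[8] T. Dao et al. Monarch: Expressive structured matrices for efficient and accurate training. ICML 2022.

[9] B. Neyshabur, R. Panigrahy. Sparse matrix factorization. arXiv preprint, 2013.

[10] J. Boyar, P. Matthews, R. Peralta. On the shortest linear straight-line program for computing linear forms. MFCS 2008.

[11] V. Vaikuntanathan, O. Zamir. Improving algorithmic efficiency using cryptography. arXiv preprint, 2025.

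[12] N. S. Pillai, A. Smith, V. Vaikuntanathan. On the pseudo-mixing of Kac's walk. arXiv:2608.17374.

[13] M. Braverman, A. Jain, S. Newman. Optimal marginal mixing for transvection-based trapdoored matrices over large fields. arXiv:2611.05573.

[14] A. K. Lenstra, H. W. Lenstra, L. Lovász. Factoring polynomials with rational coefficients. Math. Ann., 1982.

[15] J. C. Lagarias, A. M. Odlyzko. Solving low-density subset sum problems. J. ACM, 1985.

[16] I. Zadik, D. Gamarnik. High dimensional linear regression using lattice basis reduction. NeurIPS 2018.

[17] V. Kliuchnikov, D. Maslov, M. Mosca. Fast and efficient exact synthesis of single-qubit unitaries generated by Clifford and T gates. Quantum Inf. Comput., 2013.

[18] N. Howgrave-Graham. Approximate integer common divisors. CaLC 2001.

[19] D. Coppersmith. Small solutions to polynomial equations, and low exponent RSA vulnerabilities. J. Cryptology, 1997.

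[20] C. Banderier, R. Beier, K. Mehlhorn. Smoothed analysis of three combinatorial problems. MFCS 2003.

[21] D. A. Spielman, S.-H. Teng. Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. J. ACM, 2004.

## A Proofs

Write $\lambda=\log n$ and $Q=2^r$. Let $\theta\in\{1,2\}$ be the rank of $R$ over $\mathbb Z$. Constants in $O(\cdot)$ do not depend on $C$, which is chosen last. Since $n\ge b\ge C$, we may assume that $n$ is large.

In Sections A.1–A.5 we multiply every weight and input by $2^b$, so that they lie in $R$. A *smoothed vector* has independent entries that are smoothed and scaled in this way. Put $Z^\ell=F_\ell\cdots F_1X$, with rows $z_i^\ell$. Its entries have absolute value at most $(2n2^b)^{d+1}\le2^{4bd}$.

We use the following standard polynomial-time procedures:

- Smith normal form for matrices of constant size over $R$.
- Shortest vectors in lattices of constant rank.
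- Root finding over the fraction field of $R$.
- LLL reduction [14]. In an integer lattice of rank $D$ and determinant $V$, it finds a nonzero vector of length at most $2^{(D-1)/4}V^{1/D}$.

### A.1 Accidental Divisors Are Small

For $t\ge\lambda$, let $K(t)=2^{\lceil ct\lambda\rceil}$, where $c$ is a sufficiently large absolute constant. Throughout this subsection $K=K(t)$, and we assume $Q\ge2NK^4$.

**Lemma 1.** Let $a\in R^k$ be smoothed, with $k\le N$. Fix a nonzero matrix $\Omega$ over $R$ with $k$ columns, and $m\in R$ with $0<|m|\le2^{n^3}$. With probability at least $1-2^{-t}$,
$$\Omega a\ne0\qquad\text{and}\qquad\gcd(\Omega a,m)\le K\gcd(\Omega,m).$$

*Proof.* Since $\gcd(xy,m)\le\gcd(x,m)\gcd(y,m)$, we may assume that $\Omega$ is primitive. The probability that $\Omega a=0$ is at most $1/Q$.

Suppose $\gcd(\Omega a,m)>K$. Then some divisor $e$ of $m$ divides $\Omega a$ and either is a prime with $|e|>K$ or satisfies $K<|e|\le K^2$. We count divisors up to units.

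There are at most $2n^3$ prime divisors of $m$. For each such prime $e$, some entry of $\Omega$ is nonzero modulo $e$. Fix all of $a$ except the real part of the corresponding coordinate. The values for which $e\mid\Omega a$ lie in one class modulo the characteristic of $R/eR$, which is at least $|e|$. Primes with $|e|>K$ therefore contribute probability at most $2n^3(1/K+1/Q)$.

For a divisor of the second kind, put $\nu(e)=|R/eR|=|e|^\theta\le K^4$. This integer is a multiple of $e$. Each residue of $a$ modulo $\nu(e)$ has probability at most $(1+\nu(e)/Q)^{2N}\le3$ times its uniform probability. For uniform $a$, primitivity and the Chinese remainder theorem give $\Pr[e\mid\Omega a]\le1/\nu(e)$. By Rankin's trick, the total contribution is at most
$$3\sum_{e\mid m,\ |e|>K}\frac1{\nu(e)}\le3K^{-1/\lambda}\prod_{p\mid m}\bigl(1-\nu(p)^{1/\lambda-1}\bigr)^{-1}.$$
At most two primes have the same value of $\nu$. Hence
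$$\sum_{p\mid m}\nu(p)^{1/\lambda-1}\le2\sum_{j=2}^{2n^3+1}j^{1/\lambda-1}=O(\lambda),$$
because $j^{1/\lambda}\le16$ in this range. Each term on the left is at most $2^{-1/2}$, so the product is $2^{O(\lambda)}$. Finally, $K^{-1/\lambda}\le2^{-ct}$. For large $c$, the three contributions sum to at most $2^{-t}$. ∎

**Lemma 2.** Let $a_1,\dots,a_4$ be independent smoothed vectors of length at most $N$, and fix nonzero matrices $\Omega_1,\Omega_2$ over $R$. Put $f_1=a_1^T\Omega_1a_2$ and $f_2=a_3^T\Omega_2a_4$. Assume that $f_1$ and the entries of $\Omega_2$ are always bounded by $2^{n^3}$. With probability at least $1-4\cdot2^{-t}$,
$$f_1f_2\ne0\qquad\text{and}\qquad\gcd(f_1,f_2)\le K^4\gcd(\Omega_1,\Omega_2).$$

*Proof.* Let $m$ be a greatest common divisor of the entries of $\Omega_2$. Apply Lemma 1 to $a_2$ and then to $a_1$. This gives $f_1\neq0$ and $\gcd(f_1,\Omega_2)\le K^2\gcd(\Omega_1,\Omega_2)$.

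Now condition on $a_1,a_2$, take $m=f_1$, and apply Lemma 1 to $a_4$ and then to $a_3$. This gives $f_2\ne0$ and $\gcd(f_1,f_2)\le K^2\gcd(f_1,\Omega_2)$. ∎

The next lemma is where arbitrary wiring is handled. It follows just two minors backward through the circuit.

**Lemma 3.** Fix $0\le\ell\le d$ and $u,v\in R^N$ with entries bounded by $2^b$. Suppose $\mu=u_iv_j-u_jv_i\ne0$ for some $\{i,j\}$ that is not a pair of layer $\ell$. With probability at least $1-4(d+1)2^{-t}$,
$$0<g(u^TZ^\ell,v^TZ^\ell)\le|\mu|K^{4(d+1)}.$$

*Proof.* Define antisymmetric matrices by
$$\Omega^\ell=uv^T-vu^T,\qquad\Omega^{k-1}=F_k^T\Omega^kF_k.$$
The matrix $\Omega^k$ depends only on the layers above $k$. If $x_1,\dots,x_4$ are the columns of $X$, the two minors defining $g$ are $x_1^T\Omega^0x_2$ and $x_3^T\Omega^0x_4$. All these quantities are bounded by $2^{O(bd)}\le2^{n^3}$.

For $k=\ell,\dots,0$, we maintain two off-diagonal positions of $\Omega^k$, possibly equal, such that:

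- neither position is a pair of layer $k$;
- both entries are nonzero, and their gcd is at most $|\mu|K^{4(\ell-k)}$.

At $k=\ell$, use $(i,j)$ twice.

Suppose the positions are given for some $k\ge1$. They lie in blocks $\pi_1\times\pi_2$ and $\pi_3\times\pi_4$, where the $\pi_h$ are pairs of layer $k$ with $\pi_1\ne\pi_2$ and $\pi_3\ne\pi_4$. We claim there are four distinct wires $w_h\in\pi_h$ such that neither $\{w_1,w_2\}$ nor $\{w_3,w_4\}$ is a pair of layer $k-1$.

If $\{\pi_1,\pi_2\}=\{\pi_3,\pi_4\}$, there are two perfect matchings between $\pi_1$ and $\pi_2$. Every edge of one meets every edge of the other. So one of them contains no pair of layer $k-1$, and we use its two edges.

Otherwise, by antisymmetry, we may assume that $\pi_2$ and $\pi_4$ each occur only once in the list. Choose distinct $w_1\in\pi_1$ and $w_3\in\pi_3$. Then choose $w_2$ and $w_4$ to avoid their respective partners in layer $k-1$. This proves the claim.

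Let $a_h\in R^2$ hold the two weights in column $w_h$ of $F_k$. These four vectors are independent of one another and of $\Omega^k$. The entries of $\Omega^{k-1}$ at $(w_1,w_2)$ and $(w_3,w_4)$ are
$$a_1^T\,\Omega^k_{\pi_1\times\pi_2}\,a_2\qquad\text{and}\qquad a_3^T\,\Omega^k_{\pi_3\times\pi_4}\,a_4.$$
The two blocks contain the previously tracked entries. Lemma 2 therefore preserves the invariant, except with probability $4\cdot2^{-t}$.

At $k=0$ we have $\Omega^0\neq0$ and $\gcd(\Omega^0)\le|\mu|K^{4\ell}$. A final application of Lemma 2, to $x_1,\dots,x_4$ with $\Omega_1=\Omega_2=\Omega^0$, completes the proof. ∎

### A.2 The Good Event

Set
$$t_1=10\lambda,\qquad\Gamma=K(t_1)^{4(d+1)},\qquad H=2\Gamma^2(2n^2)^d,\qquad t_2=t_1+8\log(4H^2+1). \tag{2}$$
Then $\log\Gamma$, $\log H$ and $t_2$ are $O(d\lambda^2)$, and $\log K(t_2)=O(d\lambda^3)$. For large $C$, condition (1) gives
$$Q\ge2NK(t_2)^4,\qquad4H^4K(t_2)^{4(d+1)}<2^b,\qquad(4H)^{60d}<2^{b/2}. \tag{3}$$

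Let $\mathcal E$ be the event that all of the following hold.

- **(E1)** Every scaled gate has singular values in $[2^b/n,\ 2n2^b]$. At every level, any four rows are linearly independent.
- **(E2)** If $i\ne j$ and $\{i,j\}$ is not a pair of layer $\ell$, then $0<g(z_i^\ell,z_j^\ell)\le\Gamma$.
- **(E3)** Let $1\le\ell<d$. Let nonzero $u,v\in R^N$ have entries bounded by $2H^2$ and be supported on two different pairs of layer $\ell+1$. If $g(u^TZ^\ell,v^TZ^\ell)\ge2^b$, then $u$ and $v$ are each supported on one wire, and these wires form a pair of layer $\ell$.
- **(E4)** If $A$ is the gate on a pair $\{i,j\}$ of layer $\ell$, and $i,j,i',j'$ are distinct, then $\gcd(\det A,\ z_{i'}^\ell\wedge z_j^\ell\wedge z_{j'}^\ell)\le\Gamma^2$.

Since $N\ge4$, every wire has a non-partner. Thus (E2) implies
$$z_i^\ell=c_i^\ell\,\hat z_i^\ell\quad\text{with }c_i^\ell\in R,\quad1\le|c_i^\ell|\le\Gamma. \tag{4}$$

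We show that $\Pr[\mathcal E]\ge1-\eta-1/n$.

For (E1), the singular value bounds fail with probability $\eta$. If the gates are invertible, the determinant of any four rows of $Z^\ell$ is a nonzero polynomial of degree four in $X$. By the Schwartz–Zippel lemma, the probability that any of these vanishes is at most $4(d+1)N^4/Q$.

For (E2), apply Lemma 3 with $t=t_1$ to standard basis vectors. The total failure probability is $O(n^{-6})$.

For (E3), there are at most $dN^2(4H^2+1)^8$ choices of $\ell,u,v$. Fix a choice for which the conclusion is false. Then some $i\in\operatorname{supp}u$ and $j\in\operatorname{supp}v$ do not form a pair of layer $\ell$, because a wire has only one partner. Here $\mu=u_iv_j$ is nonzero and $|\mu|\le4H^4$. By Lemma 3 with $t=t_2$ and by (3), we have $g<2^b$ except with probability $4(d+1)2^{-t_2}$. The union bound is $O(n^{-6})$.

For (E4), condition on everything except row $i$ of $A$. This fixes $z_{i'}^\ell$, $z_j^\ell$ and $z_{j'}^\ell$. We may assume that they are independent and that $\gcd(z_j^\ell)\le\Gamma$, since otherwise (E1) or (E2) fails. Now $\det A$ is a nonzero linear form in row $i$. The gcd of its coefficients is that of row $j$ of $A$, and so is at most $\gcd(z_j^\ell)$. Apply Lemma 1 with $t=t_1$ and with $m$ a greatest common divisor of the fixed $3\times3$ minors. This gives the bound $K(t_1)\Gamma\le\Gamma^2$. There are at most $n^4$ choices, contributing $n^{-6}$.

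Apart from $\eta$, these probabilities sum to less than $1/n$. Sections A.3–A.5 are deterministic and assume $\mathcal E$.

### A.3 Removing a Run

**Lemma 4.** Consider a run of length $\rho$. Let $\hat Y\in R^{2\times4}$ consist of its primitive top rows, and let $Z$ consist of its bottom rows.

(a) We have $|\log g(\hat Y)-2b\rho|<b/2$.

(b) From $\hat Y$ one can compute, in polynomial time, a basis $P$ of the points of $R^4$ in its row space such that $Z=GP$, where $G\in R^{2\times2}$ has entries bounded by $H$.

*Proof.* Let $\bar A$ be the product of the gates of the run. Then $\hat Y=BZ$, where $B=D^{-1}\bar A$ and the diagonal matrix $D$ holds the two scalars from (4). The two wires are not a pair at the bottom level, so $1\le g(Z)\le\Gamma$ by (E2). Also
$$g(\hat Y)=\frac{|\det\bar A|\,g(Z)}{|\det D|},\qquad n^{-2d}\le2^{-2b\rho}|\det\bar A|\le(2n)^{2d}.$$
The deviation in (a) is therefore $O(d\lambda^2)<b/2$.

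For (b), compute the rank-two $R$-lattice $\Lambda=\{\xi:\xi\hat Y\in R^4\}$. It contains the rows of $B^{-1}$. If $\xi\in\Lambda$, then $(\xi B)Z$ is integral. By Cramer's rule, multiplying $\xi B$ by any $2\times2$ minor of $Z$ makes it integral. By Bézout's identity, so does multiplying it by a greatest common divisor of the two minors defining $g(Z)$. Thus every nonzero $\xi\in\Lambda$ satisfies
$$\|\xi\|\ge\frac1{\Gamma\|B\|}.$$

Find a shortest nonzero vector $\xi_1$ and extend it to a basis $\xi_1,\xi_2$. Subtract a multiple of $\xi_1$ from $\xi_2$ so that $|\langle\xi_2,\xi_1\rangle|\le\|\xi_1\|^2/\sqrt2$. Each basis vector is then at distance at least $\|\xi_1\|/\sqrt2$ from the line spanned by the other. Hence the rows of $B^{-1}$ have coordinates in this basis bounded by
$$\sqrt2\,\Gamma\,\|B\|\,\|B^{-1}\|\le\sqrt2\,\Gamma^2(2n^2)^d\le H.$$
Let $P$ have rows $\xi_1\hat Y$ and $\xi_2\hat Y$. ∎

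### A.4 Finding the Next Layer

**Lemma 5.** Let $W\in R^{2\times4}$ be primitive of rank two, and suppose the gcd of its $2\times2$ minors is at most $2^{30bd}$. In polynomial time, one can list up to units all primitive $\alpha\in R^2$ with entries bounded by $H$ and $\gcd(\alpha W)\ge2^b$. There are at most $60d$ of them.

*Proof.* Write the Smith normal form as
$$W=U\begin{bmatrix}1&0&0&0\\0&\Delta&0&0\end{bmatrix}V,$$
with $U,V$ invertible over $R$ and $0<|\Delta|\le2^{30bd}$. Define linear forms $x,y$ in $\alpha$ by $(x,y)=\alpha U$. For primitive $\alpha$,
$$\gcd(\alpha W)=\gcd(x,\Delta y)=\gcd(x,\Delta).$$

Put $k=60d$. Consider the binary forms of degree $k$ in $\alpha$ spanned over $R$ by
$$\Delta y^k,\quad xy^{k-1},\quad x^2y^{k-2},\quad\dots,\quad x^k.$$
Since $U$ is invertible over $R$, their coefficient vectors form an integer lattice of rank $\theta(k+1)$ and determinant $|\Delta|^\theta$. LLL finds a nonzero form $h$ in this lattice with coefficient norm at most $2^k|\Delta|^{1/(k+1)}\le2^k2^{b/2}$.

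For any $\alpha$ as in the statement, (3) gives
$$|h(\alpha)|\le(k+1)(2H)^k2^{b/2}<2^b.$$
But $h(\alpha)$ is divisible by a greatest common divisor of $x$ and $\Delta$, whose absolute value is at least $2^b$. Therefore $h(\alpha)=0$. Compute the at most $k$ projective roots of $h$ over the fraction field, and test their primitive representatives. ∎

**Lemma 6.** Let $P,P'$ be the bases from Lemma 4 for two runs with bottom level $\ell\ge1$, on wires $\{i,i'\}$ and $\{j,j'\}$. Then $W=W(P,P')$ satisfies the hypotheses of Lemma 5. If $\{i,j\}$ is a pair of layer $\ell$, the resulting list contains, up to a unit, the vector $\alpha$ with $\alpha P=\hat z_i^\ell$.

*Proof.* We omit the superscript $\ell$ and write $W_0=\omega W$ with $\omega\in R$. The vectors
$$z_i\wedge z_j\wedge z_{j'}\qquad\text{and}\qquad z_{i'}\wedge z_j\wedge z_{j'} \tag{5}$$
are $R$-linear combinations of the rows of $W_0$. They are independent by (E1), so $W$ has rank two. Their $2\times2$ minors are bounded by $72\cdot2^{24bd}\le2^{30bd}$ and are multiples of the corresponding minors of $W$. This proves the first assertion.

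Suppose now that $\{i,j\}$ is a pair of layer $\ell$, with gate $A$. The vector $\alpha$ is primitive, and its entries are bounded by $H$ by Lemma 4(b). The primitive vector $\hat z_j$ extends to a basis $\hat z_j,p$ of the lattice spanned by $P'$. Up to a unit,
$$c_ic_j\,\omega\,\alpha W=z_i\wedge z_j\wedge p.$$
The right side is divisible by $\det A$. Moreover, $\omega$ divides the second vector in (5), so $\gcd(\det A,\omega)\le\Gamma^2$ by (E4). Together with (4), this gives
$$\gcd(\alpha W)\ge\frac{|\det A|}{\Gamma^4}\ge\frac{2^{2b}}{n^2\Gamma^4}\ge2^b.$$
So $\alpha$ is on the list. ∎

### A.5 Theorem 1

We prove by downward induction on $\ell\ge1$ that the rows accepted at level $\ell$ are exactly the primitive top rows of the runs with top level $\ell$, correctly paired. For $\ell=d$, this follows from (E2) and Lemma 4(a).

Let $1\le\ell<d$. By induction and Lemma 4(a), the bases filed under level $\ell$ correspond exactly to the runs with bottom level $\ell$. Their wires are those whose partners in layers $\ell$ and $\ell+1$ differ. These are also the wires of the runs with top level $\ell$.

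Consider a run with top level $\ell$. Its two wires belong to two different runs with bottom level $\ell$. Lemma 6 puts the coefficient vectors of both its primitive top rows on the candidate lists. Lemma 4(a) shows that these rows are accepted.

Conversely, suppose $\alpha P$ and $\beta P'$ are accepted. Write the bottom rows of the two runs as $GP$ and $G'P'$, as in Lemma 4(b). Extend $\alpha\operatorname{adj}(G)$ and $\beta\operatorname{adj}(G')$ by zeros to vectors $u,v\in R^N$. They are nonzero, their entries are bounded by $2H^2$, and
$$u^TZ^\ell=(\det G)\,\alpha P,\qquad v^TZ^\ell=(\det G')\,\beta P'.$$
Hence $g(u^TZ^\ell,v^TZ^\ell)\ge2^b$. By (E3), the accepted rows are proportional to the rows of a pair of layer $\ell$. This pair does not occur in layer $\ell+1$, so it is the top of a run. The accepted rows are primitive because $\alpha,\beta$ are primitive and $P,P'$ generate all integral points of their planes. This completes the induction.

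The bases filed under level $0$ correspond to the pairs of layer $1$. By (E1), each of their planes contains exactly two rows of $X$. Step 3 therefore finds the correct inputs.

The algorithm now has a nonzero multiple of each input and output row of every run. Adjacent runs use the same multiple of the row they share. Since the two inputs of a run are independent, the matrix found in Step 4 is the true product of the run, up to these scalings and the order of its wires. The intermediate scalings cancel in the composition. At levels $0$ and $d$ the algorithm uses the original rows of $X$ and $Y$. The output circuit therefore computes $M$ on every input.

At most $dN^2$ pairs are examined. Each involves lattices of rank $O(d)$ and numbers with $\mathrm{poly}(d,b)$ bits. In particular, the entries of $P=G^{-1}Z$ have $O(bd)$ bits. This gives the stated running time on $\mathcal E$. Outside $\mathcal E$, we stop the algorithm if a step is undefined or the time bound is exceeded. ∎

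### A.6 Corollary 2

We return to unscaled weights. Put $\varepsilon=\sigma\delta/(6Nd)$ and $n=\max(b,\lceil6/\varepsilon^2\rceil)$. Then $\log n=O(\log(Ndb/(\sigma\delta)))$. Each real part is uniform on at least $\sigma2^b$ grid points, and so is each imaginary part in the complex case. For large $C'$, condition (1) holds with $r=\lfloor b/2\rfloor$, and $\varepsilon\ge2^{-b}$.

A perturbed weight lies in a given disc of radius $\varepsilon$ with probability at most $3\varepsilon/\sigma$. Thus a gate $A$ has $|A_{11}|<\varepsilon$ with probability at most $3\varepsilon/\sigma$. If $|A_{11}|\ge\varepsilon$, the condition $|\det A|<\varepsilon^2$ confines $A_{22}$ to a disc of radius $\varepsilon$. Hence
$$\Pr\bigl[|\det A|<\varepsilon^2\bigr]\le6\varepsilon/\sigma.$$
Since $\|A\|\le6$, the smallest singular value is otherwise at least $\varepsilon^2/6\ge1/n$. Summing over the $Nd/2$ gates gives $\eta\le\delta/2$. Also $1/n\le\delta/2$, so Theorem 1 applies. ∎

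### A.7 Proposition 3

Draw four auxiliary inputs $X$ uniformly from the grid in $[-1,1]$. By Section A.6, $\mathcal E$ holds with probability at least $3/4$. So, with probability at least $1/4$, the event $\mathcal E$ holds and the message is decoded correctly. Fix $X$ and all other randomness apart from the weights so that this is true for at least a quarter of the weight settings. There are at least
$$\tfrac14\,(2^{b+1})^{2Nd}\ge2^{2Ndb}$$
such settings.

For each of them, $M$ determines the set of primitive rows at every level, by Section A.5. To recover the rows themselves, it suffices to specify their wire labels and the signed scalars in (4). There are at most $(2N\Gamma)^{Nd}\le2^{Ndb/4}$ choices. The rows in turn determine every gate, because any two rows at one level are independent.

Each message yields one matrix, and so accounts for at most $2^{Ndb/4}$ of these settings. It follows that $T\ge\frac74Ndb$.

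One exact output vector can be written with $N\bigl((d+1)(b+1)+1\bigr)$ bits, which is less than $\frac74Ndb$ for $d\ge2$. Dividing the lower bound among the $4N$ output coordinates of four examples gives the last assertion. ∎
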